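\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\KL}{\operatorname{KL}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\st}[1]{\langle #1\rangle}

\title{Instance-Optimal PAC-Bayes Bounds\\ from Online Learning and Unlearning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical PAC-Bayesian bounds are sharp in the worst case, but on a given problem they can exceed the generalisation gap by an arbitrary factor. We ask how close a bound computed from the data can come to the best bound that is true on the observed sample. For every prior, every bounded loss and $m$ iid observations, we give an empirical bound that matches this oracle up to a remainder of order $m^{-1/2}$ and a factor that does not depend on the problem. It is obtained by running the online PAC-Bayes procedure with a negative step at the end of the stream. At inverse temperature $\lambda m$, the factor is $1+O(\lambda^2)$ for small $\lambda$, less than $1.15$ at the Bayesian value $\lambda=1$, and $(1+o(1))\lambda/\log\lambda$ for large $\lambda$. We prove that no function of the data improves on either asymptotic rate.
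\end{abstract}

\section{Introduction}

A generalisation bound is useful when it is both valid and close to the truth. PAC-Bayes theory \citep{stw97,mca99,seeger02,catoni07} provides validity under very weak assumptions, for all posteriors at once and without a test set. Closeness to the truth is much less understood. The known optimality results identify the best bound within a family of formulas \citep{foong21,hg24}. They leave open whether a large value of the bound reflects overfitting or only a weakness of the formula. For general learning algorithms, bounds that are tight on every distribution do not exist \citep{gastpar24a,gastpar24b}.

Online PAC-Bayes learning \citep{hg22} brings this question into focus. Its procedure updates a posterior one observation at a time, and comes with two guarantees. The test bound has no complexity term, but it only concerns the average of the iterates. The training bound explains the procedure, but it pays a Kullback--Leibler term at each step. The last iterate is the Gibbs posterior of the whole sample, and neither guarantee says how much it overfits.

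\textbf{Our contributions.}
We show that the training objective of \citet{hg22} contains this information, provided that it is \emph{subtracted} from the usual complexity term. Our benchmark is an oracle that knows the data distribution and the sample, and uses the smallest constant for which a PAC-Bayesian inequality holds for all posteriors. We prove the following.
\begin{itemize}
\item A comparison theorem orders the training objectives of different step-size schedules (Theorem~\ref{th:comparison}). Its error does not involve the prior, the dimension or any divergence.
\item A schedule that learns from most of the stream and unlearns the rest yields a fully empirical bound that is within an explicit factor of the oracle on \emph{every} problem (Theorem~\ref{th:bound}).
\item The smallest possible factor $\rho^*(\lambda)$ at inverse temperature $\lambda m$, over all functions of the data, satisfies
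\[
\rho^*(\lambda)=1+\Theta(\lambda^2)\quad(\lambda\to0),\qquad
\rho^*(\lambda)\sim\frac{\lambda}{\log\lambda}\quad(\lambda\to\infty),
\]
and our bound attains both rates (Theorem~\ref{th:ratio}).
\end{itemize}
To our knowledge, no empirical PAC-Bayesian bound was previously known to be within a constant factor of this oracle on all problems. We need no convexity, smoothness or margin assumption. Unlike \citet{hg22}, we assume iid data; Section~\ref{sec:ratio} shows that no such result holds for arbitrary streams.

\textbf{Outline.}
Section~\ref{sec:comparison} defines the oracle and states the comparison theorem. Section~\ref{sec:procedure} derives the empirical bounds and relates them to the literature. Section~\ref{sec:ratio} studies the optimal factor. Appendix~\ref{app:background} lists the standard tools, and Appendix~\ref{app:proofs} contains the proofs.

\section{An online PAC-Bayesian comparison bound}\label{sec:comparison}

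\textbf{Framework.}
A \emph{problem} consists of a predictor space $\mathcal H$, a data space $\mathcal Z$, a jointly measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$ and a prior $P$ on $\mathcal H$. The sample $S=(z_1,\dots,z_m)$ is iid from an unknown distribution $\mu$. We write $Q[f]=\int f\,dQ$ and
\[
\ell_i=\ell(\cdot,z_i),\qquad R=\E_{z\sim\mu}\,\ell(\cdot,z),\qquad R_n=\frac1n\sum_{i\le n}\ell_i,\qquad \Delta_n=R-R_n .
\]
For a confidence level $\delta\in(0,1)$, we set
\[
\varepsilon=\frac{2+\sqrt{\log(2/\delta)}}{\sqrt{2m}} .
\]

\begin{definition}[Schedules]
A \emph{schedule} $\nu=\sum_{j=1}^d p_j\st{x_j}$ is a list of distinct real steps $x_j$ with proportions $p_j>0$, where $\sum_jp_j\le1$. It assigns the step $\eta_i=x_1$ to the first $\lfloor p_1m\rfloor$ observations, the step $x_2$ to the next $\lfloor p_2m\rfloor$, and so on. The remaining observations get the step $0$. We write
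\[
\nu[f]=\sum_jp_jf(x_j),\qquad \bar\nu=\sum_jp_jx_j,\qquad\|\nu\|=\sum_j|x_j| .
\]
\end{definition}

Given a schedule, we run the procedure of \citet{hg22} with its steps:
\begin{equation}\label{eq:procedure}
\hat Q_1=P,\qquad \hat Q_{i+1}=\operatorname*{argmin}_Q\ \eta_i\,Q[\ell_i]+\KL(Q\|\hat Q_i).
\end{equation}
Thus $d\hat Q_{i+1}\propto e^{-\eta_i\ell_i}d\hat Q_i$. A negative step moves mass towards predictors that fail on $z_i$, which we call \emph{unlearning}. The $i$-th minimum is $-\log\hat Q_i[e^{-\eta_i\ell_i}]$, so the cumulative training objective telescopes:
\[
J(\nu):=\sum_{i=1}^m\Big(\eta_i\,\hat Q_{i+1}[\ell_i]+\KL(\hat Q_{i+1}\|\hat Q_i)\Big)=-\log P\Big[e^{-\sum_i\eta_i\ell_i}\Big].
\]
For the constant schedule $\st\lambda$ with $\lambda\ge0$, the last iterate is the Gibbs posterior $dQ_\lambda\propto e^{-\lambda mR_m}dP$, and
\begin{equation}\label{eq:kl}
\KL(Q\|Q_\lambda)=\KL(Q\|P)+\lambda m\,Q[R_m]-J(\st\lambda).
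\end{equation}

\begin{definition}[Oracle gap]
For $\lambda\ge0$ and $t>0$, the \emph{oracle gap} is
\[
G_\lambda(t)=\sup_Q\Big\{Q[\Delta_m]-\frac{\KL(Q\|Q_\lambda)}{tm}\Big\}=\frac1{tm}\log Q_\lambda\big[e^{tm\Delta_m}\big].
\]
\end{definition}

\textbf{Two readings of the oracle.}
First, by \eqref{eq:kl}, the inequality
\begin{equation}\label{eq:linear}
\forall Q,\qquad Q[R]\le\Big(1+\frac\lambda t\Big)Q[R_m]+\frac{\KL(Q\|P)}{tm}+c
\end{equation}
holds on the observed sample if and only if $c\ge G_\lambda(t)-J(\st\lambda)/(tm)$. Knowing $G_\lambda(t)$ therefore amounts to knowing the best constant in \eqref{eq:linear}, even among constants that depend on $\mu$ and $S$. Catoni's linear bounds have the form \eqref{eq:linear}, and the kl bound of \citet{seeger02} is an infimum of such bounds.

Second, $G_\lambda(t)$ measures the overfitting of posteriors near $Q_\lambda$. It is nondecreasing in $t$, and tends to $Q_\lambda[\Delta_m]$ as $t\to0$. It never exceeds the true gap of the posterior $Q$ attaining the supremum, and this posterior satisfies $\KL(Q\|Q_\lambda)\le2tm$.

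\medskip
The oracle is itself a training objective, in which part of the weight is put on the true risk. For any schedule, define
\[
J_\lambda(\nu)=-\log P\Big[\exp\Big(-\sum_i\eta_i\ell_i-m(\lambda-\bar\nu)R\Big)\Big].
\]
Then
\begin{equation}\label{eq:identities}
J_\lambda(\nu)=J(\nu)\ \text{ if }\bar\nu=\lambda,\qquad\qquad J_\lambda(\st{\lambda+t})=J(\st\lambda)-tm\,G_\lambda(t).
\end{equation}
The exponent in $J_\lambda(\nu)$ has mean $-\lambda mR$ for every schedule, up to rounding. Schedules differ only in how much sampling noise they let in, and we order them accordingly.

\begin{definition}
Let $\mathcal K$ be the set of functions $K(x)=\log\E\,e^{-x(X-\E X)}$, where $X$ is a random variable with values in $[0,1]$. We write $\nu\preceq\nu'$ if $\nu[K]\le\nu'[K]$ for all $K\in\mathcal K$.
\end{definition}

\begin{theorem}\label{th:comparison}
Let $\nu\preceq\nu'$ and $\lambda\ge0$. For any problem and any $\mu$, with probability at least $1-\delta/2$,
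\[
J_\lambda(\nu')\le J_\lambda(\nu)+\big(\|\nu\|+\|\nu'\|\big)\,m\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:comparison}.

\textbf{Where the tightness comes from.}
The usual PAC-Bayesian proof applies Markov's inequality to an integral over the prior. This replaces the integral by its mean, which can be exponentially larger than its typical value. We work with the logarithm of the integral, which is concentrated, and follow its mean along a path from $\nu$ to $\nu'$. The derivative along the path is an average of $\nu[K]-\nu'[K]$, where $K$ describes the loss of the current posterior on a fresh observation. We do not know this posterior, but we only need the sign of the derivative. Interpolation of this kind comes from the theory of spin glasses \citep{gt02}, and its Poisson form from that of diluted models \citep{fl03,pt04}.

\section{An instance-optimal PAC-Bayesian procedure}\label{sec:procedure}

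By \eqref{eq:identities}, a schedule with mean $\lambda$ has an observable objective. We place it between two oracle objectives.

\begin{definition}
Let $t>0$ and $\rho\ge1$. A schedule $\nu$ is \emph{$(t,\rho)$-calibrated at $\lambda$} if $\bar\nu=\lambda$ and
\[
\st{\lambda+t}\preceq\nu\preceq\st{\lambda+\rho t}.
\]
\end{definition}

This condition involves neither the problem nor the data.

\begin{theorem}[Instance-optimal bound]\label{th:bound}
Let $\nu$ be $(t,\rho)$-calibrated at $\lambda\ge0$, and set
\[
\varepsilon_\nu=\frac{\lambda+\rho t+\|\nu\|}{t}\,\varepsilon,\qquad
\hat G=\frac{J(\st\lambda)-J(\nu)}{tm}+\varepsilon_\nu .
\]
For any problem and any $\mu$, with probability at least $1-\delta$,
\begin{equation}\label{eq:sandwich}
G_\lambda(t)\ \le\ \hat G\ \le\ \rho\,G_\lambda(\rho t)+2\varepsilon_\nu .
\end{equation}
On this event $Q_\lambda[R]\le Q_\lambda[R_m]+\hat G$ and, for all posteriors $Q$ simultaneously,
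\begin{equation}\label{eq:bound}
Q[R]\le\Big(1+\frac\lambda t\Big)Q[R_m]+\frac{\KL(Q\|P)-J(\nu)}{tm}+\varepsilon_\nu .
\end{equation}
\end{theorem}

It remains to find schedules with a small ratio $\rho$. Two steps suffice, one positive and one negative.

\begin{proposition}[Learning, then unlearning]\label{prop:schedules}
The schedule $\nu=(1-p)\st a+p\st{-u}$ is $(t,\rho)$-calibrated at $\lambda$ in each of the following cases.
\begin{enumerate}
\item[(A)] Let $\lambda\ge0$ and $s>0$. Set $w=\lambda+s$, $\sigma=w^2/(w+\lambda)$ and $\theta=\sigma^2e^{w+\sigma}/12$, and assume $\theta<2$. Let $a>0>-u$ be the roots of $x^2=\sigma(x+w)$, and take
\[
p=\frac{a-\lambda}{a+u},\qquad t=\Big(1-\frac\theta2\Big)s,\qquad\rho=\frac{1+\theta}{1-\theta/2}.
\]
\item[(B)] Let $\lambda>0$, $u>0$ and $p\in(0,1)$, and take
\[
a=\frac{\lambda+pu}{1-p},\qquad t=pu,\qquad\rho=\frac1u\Big(\frac{\lambda+u}{1-p}+\frac{e^u-1-u}{1-e^{-\lambda}}\Big).
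\]
\end{enumerate}
\end{proposition}

The results of this section are proved in Appendix~\ref{app:procedure}.

\textbf{Influence of the parameters.}
Schedule (A) has $\rho=1+O((\lambda+s)^2)$, so the ratio tends to $1$ whenever the inverse temperatures $\lambda m$ and $sm$ are $o(m)$. For small $s$, it unlearns a small fraction of the stream with a step close to $-\lambda/2$. Schedule (B) is meant for large $\lambda$, with $u$ close to $\log\lambda$. A smaller $t$ brings the oracle closer to the gap of $Q_\lambda$, at the cost of a larger remainder. The parameters can be tuned on a finite grid through a union bound.

Since $|\Delta_m|\le1$, the map $t\mapsto tG_\lambda(t)$ is $1$-Lipschitz, and so $\rho G_\lambda(\rho t)\le G_\lambda(t)+\rho-1$. If $\lambda+s\le m^{-1/4}$ and $\lambda=O(s)$, schedule (A) thus gives
\[
G_\lambda(t)\le\hat G\le G_\lambda(t)+O(\varepsilon).
\]
Up to inverse temperature $m^{3/4}$, the best constant in \eqref{eq:linear} can therefore be estimated at the rate $m^{-1/2}$, like the risk of a single fixed predictor, however large $\mathcal H$ is.

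\textbf{A bound between two actual gaps.}
Theorem~\ref{th:comparison} also gives a tightness statement that involves no oracle. Fix $\beta>0$. Let $Q^{(n)}$ be the last iterate of \eqref{eq:procedure} on the first $n$ observations with step $\beta/n$, and let $J^{(n)}$ be the training objective of that run.

\begin{corollary}\label{cor:checkpoints}
Let $1\le n<m$, $r=n/m$, $a=\beta/n$ and $b=1/a-1/(e^a-1)$. With probability at least $1-\delta$,
\[
(r^{-b}-1)\,Q^{(m)}[\Delta_m]-\frac{2\varepsilon}r\ \le\ \frac{J^{(m)}-J^{(n)}}\beta\ \le\ (1-r^{1-b})\,Q^{(n)}[\Delta_n]+\frac{2\varepsilon}r .
\]
\end{corollary}

Here $b=1/2-O(a)$. For small steps and $r$ near $1$, both coefficients are close to $(1-r)/2$. The same statistic is then an upper bound on the present gap and a lower bound on the gap at a slightly earlier time.

\textbf{A disintegrated bound.}
The guarantee extends to a single draw, in the manner of \citet{bf07}, \citet{catoni07} and \citet{riva20}.

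\begin{corollary}\label{cor:draw}
In the setting of Theorem~\ref{th:bound}, let $S\mapsto Q_S$ be a stochastic kernel such that $Q_S$ has a density with respect to $P$. With probability at least $1-2\delta$ over $S$ and $h\sim Q_S$,
\[
R(h)\le\Big(1+\frac\lambda t\Big)R_m(h)+\frac1{tm}\Big(\log\frac{dQ_S}{dP}(h)-J(\nu)+\log\frac1\delta\Big)+\varepsilon_\nu .
\]
For $Q_S=Q_\lambda$, the right-hand side equals $R_m(h)+\hat G+\log(1/\delta)/(tm)$.
\end{corollary}

\subsection*{Links with previous approaches}

\textbf{Comparison with PAC-Bayesian bounds.}
Take two predictors with constant losses $1/4$ and $3/4$, and give the first one prior mass $e^{-\lambda m/4}$, with $\lambda>0$ fixed. Nothing can overfit, so $G_\lambda=0$ and $\hat G=O(m^{-1/2})$. Yet $\KL(Q_\lambda\|P)\sim\lambda m/4$, and the kl bound stays a constant away from the risk. This particular example can be repaired by localisation \citep{catoni07,lever13}, by variance terms \citep{ts13}, or by learning the prior \citep{mgg19,wu24}. Theorem~\ref{th:bound} says that, up to its ratio and remainder, there is no example left to repair.

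For Gibbs posteriors, \citet{maurer25} and \citet{mmp26} obtain data-dependent bounds at all temperatures by controlling the posterior log-density. Their bounds can decay faster than $m^{-1/2}$ when the training error is small, which ours cannot. They do not come with a converse such as the second inequality of \eqref{eq:sandwich}.

\textbf{Comparison with exact formulas.}
\citet{aminian21} identify the expected gap of the Gibbs algorithm with a symmetrised KL information, which depends on the unknown distribution. WAIC and Bayesian cross-validation \citep{watanabe10} are empirical and asymptotically unbiased for a fixed parametric model. Theorem~\ref{th:bound} holds with high probability, at every sample size and uniformly over models.

\textbf{Analogy with resampling.}
Estimating complexity by flipping or reweighting losses is the idea behind maximum discrepancy \citep{bbl02}, resampling penalties \citep{arlot09} and the multiplier bootstrap \citep{cck13}. \citet{ysr19} connect shifted Rademacher processes with PAC-Bayes. Matching three moments is also a known device \citep{mammen93,dz20}: at $\lambda=0$, schedule (A) is a multiple of Mammen's two-point law. What we add is a multiplicative comparison in both directions. It needs no condition on the size of the class, and it remains valid when the true risk appears in the exponent.

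\section{The optimal ratio}\label{sec:ratio}

We now ask whether another use of the data could give a smaller ratio. To make the lower bound as strong as possible, we only require a competitor to certify the Gibbs posterior.

\begin{definition}\label{def:ratio}
A ratio $\rho\ge1$ is \emph{achievable} at $\lambda>0$ if, for all $\tau>0$ and $\delta\in(0,1)$, there is $m_0$ with the following property. For every $m\ge m_0$ and every problem, there is a statistic $C=C(S)$ such that, for every $\mu$,
\begin{equation}\label{eq:achievable}
\PP\Big(Q_\lambda[\Delta_m]\le C\le\rho\,G_\lambda(\tau)+\tau\Big)\ge1-\delta .
\end{equation}
We denote by $\rho^*(\lambda)$ the infimum of the achievable ratios.
\end{definition}

\begin{theorem}\label{th:ratio}
For every $\lambda>0$ we have $1<\rho^*(\lambda)<\infty$. Moreover $1.01<\rho^*(1)<1.15$, and
\[
\frac1{64}\le\liminf_{\lambda\to0}\frac{\rho^*(\lambda)-1}{\lambda^2}\le\limsup_{\lambda\to0}\frac{\rho^*(\lambda)-1}{\lambda^2}\le\frac1{32},
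\qquad
\lim_{\lambda\to\infty}\frac{\rho^*(\lambda)}{\lambda/\log\lambda}=1 .
\]
The upper bounds are attained by the statistic $\hat G$ of Theorem~\ref{th:bound}. The lower bounds hold for finite problems whose loss takes three values.
\end{theorem}

The results of this section are proved in Appendix~\ref{app:ratio}.

\textbf{Why the ratio exceeds one.}
In our hard instance, each predictor abstains at a fixed cost on some points and consults a lookup table on the others. The Gibbs posterior fits the table to the sample, so it favours predictors that rarely abstained on that sample. Such a predictor may abstain rarely in general, or it may have been lucky. On new data, abstaining costs less than consulting the table, so the two cases have different risks. We arrange that the sample cannot reliably tell them apart. The construction combines the frozen phase of the random energy model \citep{derrida81} with a sparse mixture at its detection boundary \citep{ingster97,dj04}. Other limits on sample-based risk estimates were proved by \citet{bmp10} and \citet{gastpar24a,gastpar24b}.

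\textbf{Why the benchmark is the oracle gap.}
One might wish to compete with the gap of $Q_\lambda$ alone, rather than with that of its close neighbours. This cannot be done at a fixed sample size.

\begin{proposition}\label{prop:own}
If $G_\lambda(\tau)$ is replaced by $Q_\lambda[\Delta_m]$ in \eqref{eq:achievable}, then no finite ratio is achievable at any $\lambda>0$.
\end{proposition}

\textbf{Why arbitrary streams are excluded.}
\citet{hg22} allow any law for $S$, and replace $R$ by the average of the risks conditioned on the past. For a deterministic stream this average equals $R_m$, so the oracle gap is zero. A statistic satisfying \eqref{eq:achievable} for all streams would then be at most $\tau$ on every sample. It would fail on every iid problem whose gap typically exceeds $\tau$.

\section{Conclusion}

The best PAC-Bayesian bound that holds on a sample can be recovered from that sample, up to a factor governed by the temperature alone. Two runs of the online Gibbs procedure suffice, and no other method has a better order at either end of the temperature range.

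Several questions remain. For small $\lambda$, the constant in front of $\lambda^2$ is determined only within a factor of two. Our lower bound uses a loss with three values, and the optimal ratio for the zero-one loss may be smaller. Finally, the results are statistical: evaluating $J(\nu)$ requires expectations under Gibbs posteriors, which may be expensive to compute.

\appendix

\section{Background}\label{app:background}

We use three standard facts \citep[see][]{blm13}.
\begin{itemize}
\item \emph{Variational formula.} For bounded $f$, we have $\log P[e^f]=\max_Q\{Q[f]-\KL(Q\|P)\}$, and the maximum is attained at $dQ\propto e^fdP$.
\item \emph{Hoeffding's lemma.} If $X\in[0,1]$, then $\log\E e^{x(X-\E X)}\le x^2/8$ for all real $x$.
\item \emph{McDiarmid's inequality.} Let $F$ be a function of $m$ independent variables that changes by at most $L$ when one variable is changed. Then $F\le\E F+L\sqrt{m\log(2/\delta)/2}$ with probability at least $1-\delta/2$.
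\end{itemize}

We also need some elementary properties of $\mathcal K$. The first is the generalised self-concordance of \citet{bach10}.

\begin{lemma}\label{lem:K}
Every $K\in\mathcal K$ is smooth and convex, with $K(0)=K'(0)=0$. In particular it is nonnegative, and nondecreasing on $[0,\infty)$. If $K\not\equiv0$, then $g=K''$ is positive, and:
\begin{enumerate}
\item[(i)] $g(x)\le e^{|x-y|}g(y)$ for all $x,y$;
\item[(ii)] $-g/2\le g''\le g$;
\item[(iii)] $b\le K(x)/(xK'(x))\le1-b$ for $0<x\le a$, where $b=1/a-1/(e^a-1)\in(0,1/2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $M_k$ be the $k$-th central moment of $X$ under its law tilted by $e^{-xX}$. Then $g=M_2$, $g'=-M_3$ and $g''=M_4-3M_2^2$. Since $X\in[0,1]$, we have $|M_3|\le M_2$ and $M_2^2\le M_4\le M_2\le1/4$. This gives (i) and (ii).

By Taylor's formula, $K(x)/(xK'(x))$ is the mean of the probability density $\psi(y)\propto g(x(1-y))$ on $[0,1]$. By (i), $\psi(y)e^{ay}$ is nondecreasing and $\psi(y)e^{-ay}$ is nonincreasing. Hence the mean of $\psi$ lies between the means of the densities proportional to $e^{-ay}$ and $e^{ay}$. These means are $b$ and $1-b$.
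\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:comparison}}\label{app:comparison}

Let $x_1,\dots,x_d$ be the steps that occur in $\nu$ or $\nu'$. Let $p_j$ and $p_j'$ be their proportions in the two schedules, set to zero when a step is absent. Let $(z_{j,i})_{j\le d,\,i\ge1}$ and $z$ be iid from $\mu$. For $n\in\mathbb N^d$ and $c\in\mathbb R$, define
\[
H_{n,c}=cR-\sum_{j=1}^dx_j\sum_{i=1}^{n_j}\ell(\cdot,z_{j,i}),\qquad\Psi(n,c)=\E\log P\big[e^{H_{n,c}}\big],\qquad d\Pi_{n,c}\propto e^{H_{n,c}}dP .
\]
Write $\mathbf e_j$ for the $j$-th unit vector. Since $z$ is independent of $\Pi_{n,c}$,
\begin{align}
\Psi(n+\mathbf e_j,c)-\Psi(n,c)&=\E\log\Pi_{n,c}\big[e^{-x_j\ell(\cdot,z)}\big]\in\big[-|x_j|,|x_j|\big],\label{eq:add}\\
\partial_c\Psi(n,c)&=\E\,\Pi_{n,c}[R]=\E\,\Pi_{n,c}[\ell(\cdot,z)]\in[0,1].\label{eq:drift}
\end{align}

\paragraph{Interpolation.}
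For $\gamma\in[0,\infty)^d$, let $N=(N_j)$ have independent Poisson coordinates with means $\gamma_j$, independent of the data. Set
\[
c(\gamma)=\sum_j\gamma_jx_j-\lambda m,\qquad\Phi(\gamma)=\E\,\Psi(N,c(\gamma)).
\]
We have $|\Psi(n,c)|\le|c|+\sum_j|x_j|n_j$, and $\partial_c\Psi$ is bounded and continuous in $c$. The Poisson series defining $\Phi$ can therefore be differentiated term by term. Using \eqref{eq:add} and \eqref{eq:drift},
\[
\partial_j\Phi(\gamma)=\E\big[\Psi(N+\mathbf e_j,c(\gamma))-\Psi(N,c(\gamma))+x_j\,\partial_c\Psi(N,c(\gamma))\big]=\E\,K_\gamma(x_j),
\]
where
\[
K_\gamma(x)=\log\Pi_{N,c(\gamma)}\big[e^{-x\ell(\cdot,z)}\big]+x\,\Pi_{N,c(\gamma)}[\ell(\cdot,z)] .
\]
The random function $K_\gamma$ does not depend on $j$. Each of its realisations belongs to $\mathcal K$, with $X=\ell(h,z)$ and $h\sim\Pi_{N,c(\gamma)}$. Along the segment from $mp$ to $mp'$, the derivative of $\Phi$ is thus
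\[
m\,\E\big[\nu'[K_\gamma]-\nu[K_\gamma]\big]\ge0 .
\]
Hence $\Phi(mp)\le\Phi(mp')$.

\paragraph{Return to a fixed sample size.}
Let $n_j=\lfloor mp_j\rfloor$. As the data are iid, $\E J_\lambda(\nu)=-\Psi(n,c(mp))$. For $\gamma=mp$ we have $\E(N_j-n_j)^2\le m+1\le2m$, and $N_j=n_j=0$ when $p_j=0$. By \eqref{eq:add},
\[
\big|\E J_\lambda(\nu)+\Phi(mp)\big|\le\sum_j|x_j|\,\E|N_j-n_j|\le\|\nu\|\sqrt{2m}.
\]
The same argument applies to $\nu'$. With $L=\|\nu\|+\|\nu'\|$, we obtain $\E[J_\lambda(\nu')-J_\lambda(\nu)]\le L\sqrt{2m}$.

\paragraph{Concentration.}
Changing $z_i$ changes the exponent in $J_\lambda(\nu)$ by at most $|\eta_i|\le\|\nu\|$, uniformly over $\mathcal H$. So $J_\lambda(\nu')-J_\lambda(\nu)$ changes by at most $L$. By McDiarmid's inequality, with probability at least $1-\delta/2$ it is at most
\[
L\sqrt{2m}+L\sqrt{m\log(2/\delta)/2}=Lm\varepsilon.\tag*{\qed}
\]

\subsection{Proofs of Section~\ref{sec:procedure}}\label{app:procedure}

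\begin{proof}[Proof of Theorem~\ref{th:bound}]
Apply Theorem~\ref{th:comparison} to $\st{\lambda+t}\preceq\nu$ and to $\nu\preceq\st{\lambda+\rho t}$. Both error terms are at most $tm\varepsilon_\nu$. By \eqref{eq:identities}, with probability at least $1-\delta$,
\[
J(\st\lambda)-\rho tm\,G_\lambda(\rho t)-tm\varepsilon_\nu\le J(\nu)\le J(\st\lambda)-tm\,G_\lambda(t)+tm\varepsilon_\nu .
\]
This is \eqref{eq:sandwich}. By the definition of $G_\lambda(t)$, every $Q$ then satisfies $Q[\Delta_m]\le\hat G+\KL(Q\|Q_\lambda)/(tm)$. Substituting \eqref{eq:kl} gives \eqref{eq:bound}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:schedules}]
In both cases $(1-p)a-pu=\lambda$. Fix $K\in\mathcal K$ with $K\not\equiv0$, and let $g=K''$. We must show that $K(\lambda+t)\le\nu[K]\le K(\lambda+\rho t)$.

\emph{Case (A).} We have $w/2<\sigma\le w$. The polynomial $x^2-\sigma(x+w)$ is therefore negative at $w$, so $a>w$ and $p\in(0,1)$. Also $u=\sigma w/a<\sigma$ and $a=\sigma+u$. Since $x^2=\sigma(x+w)$ at both steps,
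\begin{equation}\label{eq:moments}
\nu[x^2]=\sigma(\lambda+w)=w^2,\qquad\nu[x^3]=\sigma(w^2+w\lambda)=w^3,\qquad\nu[x^4]=2\sigma w^3 .
\end{equation}
For a smooth $f$ with $f'(0)=0$, Taylor's formula gives
\[
\nu[f]-f(\lambda)=\int f''\varphi,\qquad f(w)-f(\lambda)=\int f''\varphi_0,
\]
where
\[
\varphi(x)=\begin{cases}p(x+u),&-u\le x\le\lambda,\\(1-p)(a-x),&\lambda\le x\le a,\end{cases}
\qquad\qquad
\varphi_0(x)=\min(s,w-x),\quad0\le x\le w,
\]
and both kernels vanish elsewhere. Taking $f=x^2$ and $f=x^3$, we see from \eqref{eq:moments} that $\varphi-\varphi_0$ is orthogonal to affine functions. Hence the $C^1$ function
\[
\chi(x)=\int_{-\infty}^x(x-y)(\varphi-\varphi_0)(y)\,dy
\]
vanishes outside $[-u,a]$. Two integrations by parts give
\begin{equation}\label{eq:peano}
\nu[f]-f(w)=\int f''''\chi .
\end{equation}

We claim that $\chi\ge0$. The difference $\varphi-\varphi_0$ is nonnegative outside $[0,w]$, and equals $p(x+u)-s$ on $[0,w]$. The set where it is negative is thus an interval $I$. On each side of $I$, the function $\chi$ is convex and vanishes on a half-line, so it is nonnegative there. On $I$ it is concave with nonnegative boundary values. This proves the claim.

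Taking $f=x^4/24$ in \eqref{eq:peano}, we find
\[
\int\chi=\frac{2\sigma w^3-w^4}{24}=\frac{\sigma w^2s}{24}=\frac{\sigma^2}{12}\cdot\frac{s(w+\lambda)}2=\frac{\sigma^2}{12}\int\varphi_0 .
\]
Any point of $[-u,a]$ is within distance $w+\sigma$ of any point of $[0,w]$. Let $B=K(w)-K(\lambda)=\int g\varphi_0$. Lemma~\ref{lem:K}(i) gives $\int g\chi\le e^{w+\sigma}\sigma^2B/12=\theta B$. By \eqref{eq:peano} with $f=K$, and Lemma~\ref{lem:K}(ii),
\[
K(w)-\tfrac\theta2B\le\nu[K]\le K(w)+\theta B .
\]
By convexity and $\theta<2$, the left side is at least $K(w-\theta s/2)=K(\lambda+t)$, and the right side is at most $K(w+\theta s)=K(\lambda+\rho t)$.

\emph{Case (B).} Since $K$ is convex and nonnegative with $K(0)=0$,
\[
\nu[K]\ge(1-p)K(a)\ge K((1-p)a)=K(\lambda+t).
\]
Integrating Lemma~\ref{lem:K}(i) gives $K(-u)\le g(0)(e^u-1-u)$ and $K'(a)\ge K'(\lambda)\ge g(0)(1-e^{-\lambda})$. With $y=p(e^u-1-u)/(1-e^{-\lambda})$, it follows that
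\[
\nu[K]\le K(a)+pK(-u)\le K(a)+yK'(a)\le K(a+y).
\]
Finally $a+y=\lambda+\rho t$, because $a-\lambda=p(\lambda+u)/(1-p)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:checkpoints}]
Let $\lambda=\beta/m=ra$ and $w=\lambda r^{-b}=ar^{1-b}$, so that $\lambda<w<a$. By Lemma~\ref{lem:K}(iii), the derivative of $\log K$ with respect to $\log x$ lies in $[1/(1-b),1/b]$ on $(0,a]$. Hence $K(w)\le rK(a)$ and $rK(w)\le K(\lambda)$. In other words,
\[
\st w\preceq r\st a\qquad\text{and}\qquad r\st w\preceq\st\lambda .
\]
Apply Theorem~\ref{th:comparison} to both pairs. Each error term is at most $2am\varepsilon=2\beta\varepsilon/r$. We have $J_\lambda(r\st a)=J^{(n)}$ and $J_\lambda(\st\lambda)=J^{(m)}$. By Jensen's inequality,
\begin{align*}
J_\lambda(\st w)&=J^{(m)}-\log Q^{(m)}\big[e^{(mw-\beta)\Delta_m}\big]\le J^{(m)}-\beta(r^{-b}-1)\,Q^{(m)}[\Delta_m],\\
J_\lambda(r\st w)&=J^{(n)}-\log Q^{(n)}\big[e^{(nw-\beta)\Delta_n}\big]\le J^{(n)}+\beta(1-r^{1-b})\,Q^{(n)}[\Delta_n].
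\end{align*}
Substituting these in the two comparisons and dividing by $\beta$ gives the result.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:draw}]
Fix $S$ and let $D=dQ_S/dQ_\lambda$. Then $Q_S[e^{tm\Delta_m}/D]\le Q_\lambda[e^{tm\Delta_m}]=e^{tmG_\lambda(t)}$. By Markov's inequality, with probability at least $1-\delta$ over $h$,
\[
\Delta_m(h)\le G_\lambda(t)+\frac{\log D(h)+\log(1/\delta)}{tm}.
\]
It remains to use \eqref{eq:sandwich} and the identity $\log D=\log(dQ_S/dP)+\lambda mR_m-J(\st\lambda)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:ratio}}\label{app:ratio}

\subsubsection{A family of hard instances}

Fix $\lambda>0$ and $v\in[0,1)$, and let
\[
\alpha=-\log(1-v+ve^{-\lambda}),\qquad\hat v=\frac{ve^{-\lambda}}{1-v+ve^{-\lambda}} .
\]
As a function of $\lambda$, $\alpha$ is concave, vanishes at $0$ and has derivative $\hat v$. Hence $\hat v\le\alpha/\lambda\le v$. Fix an abstention cost $c\in(\alpha/\lambda,1]$, and set
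\[
\xi=\lambda c-\alpha>0,\qquad d(\pi,x)=\pi(v-c)+x(c-\hat v).
\]
Note that $d$ is increasing in $x$. Finally, fix $0<p_0<p_1<q<1$ such that $\kappa=\logit q-\logit p_0$ and $\kappa_1=\logit p_1-\logit p_0$ satisfy
\begin{equation}\label{eq:conditions}
\kappa<\xi\qquad\text{and}\qquad\kappa<2\kappa_1 .
\end{equation}
Here $\logit x=\log(x/(1-x))$. The second condition holds whenever $p_1$ is close enough to $q$.

\begin{lemma}\label{lem:hard}
For every small enough $\zeta>0$ and all large enough $m$, there are a finite problem, a distribution $\mu_0$, a random distribution $\mu_1$ and a set $\mathcal A$ of samples with the following properties. Let $\PP_0$ be the law of $S\sim\mu_0^{\otimes m}$, and $\PP_1$ the joint law of $\mu_1$ and $S\sim\mu_1^{\otimes m}$.
\begin{enumerate}
\item[(a)] For $S\in\mathcal A$, with risks computed under $\mu_0$, and for all $\tau>0$,
\[
d(p_0,q)-3\sqrt\zeta\le Q_\lambda[\Delta_m]\le G_\lambda(\tau)\le d(p_0,q)+\tau/4 .
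\]
\item[(b)] With $\PP_1$-probability at least $\zeta/4$, we have $S\in\mathcal A$ and, with risks computed under $\mu_1$,
\[
\big|Q_\lambda[\Delta_m]-d(p_1,q)\big|\le3\sqrt\zeta .
\]
\item[(c)] For every $\mathcal B\subseteq\mathcal A$, we have $\PP_1(S\in\mathcal B)^2\le2\,\PP_0(S\in\mathcal B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} Let $k=\lfloor qm\rfloor$, and let $B_0$ and $B_1$ be the mass functions of the binomial laws with parameters $(m,p_0)$ and $(m,p_1)$. Set
\[
N=\lceil\zeta/B_0(k)\rceil,\qquad\omega=B_0(k)/B_1(k).
\]
For large $m$ we have $\zeta\le NB_0(k)\le2\zeta$, and $\omega<1$ because $p_0<p_1<k/m$. Moreover,
\begin{equation}\label{eq:lr}
\omega B_1(x)=B_0(x)\,e^{\kappa_1(x-k)}\qquad\text{for all }x.
\end{equation}
Take $\mathcal Z=[m^3]\times\{0,1\}^N$, where $[n]=\{1,\dots,n\}$. A predictor is a pair $(j,f)$, with $j\in[N]$ and $f:[m^3]\to\{0,1\}$. Its loss is
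\[
\ell\big((j,f),(x,y)\big)=\begin{cases}f(x)&\text{if }y_j=1,\\c&\text{if }y_j=0.\end{cases}
\]
Under the prior, $j$ is uniform and, independently, the values $f(x)$ are iid Bernoulli$(v)$.

A vector $\pi\in\{p_0,p_1\}^N$ defines a data distribution: $x$ is uniform, $y_j$ is Bernoulli$(\pi_j)$, and all coordinates are independent. For $\mu_0$, take $\pi_j=p_0$ for all $j$. For $\mu_1$, let each $\pi_j$ independently equal $p_1$ with probability $\omega$, and $p_0$ otherwise.

Write $z_i=(x_i,(y_{ij})_j)$ and $X_j=\sum_iy_{ij}$. Let $\mathcal A_j$ be the set of samples in which the $x_i$ are distinct, $X_j=k$, and
\[
\sum_{j'\ne j}e^{\xi(X_{j'}-k)}\le\sqrt\zeta .
\]
For $\zeta<1$ this forces $X_{j'}<k$ for all $j'\ne j$, so these sets are disjoint. Let $\mathcal A=\bigcup_j\mathcal A_j$.

\emph{The Gibbs posterior.} Suppose that the $x_i$ are distinct. Integrating out $f$ shows that the mass of the index $j$ under $Q_\lambda$ is proportional to $e^{-\alpha X_j-\lambda c(m-X_j)}$, and hence to $e^{\xi X_j}$. Given $j$, the values $f(x)$ are independent. They are Bernoulli$(\hat v)$ at the $X_j$ sample points with $y_{ij}=1$, and Bernoulli$(v)$ elsewhere. Also,
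\[
\Delta_m(j,f)=\frac{\pi_j}{m^3}\sum_xf(x)-\frac1m\sum_{i:\,y_{ij}=1}f(x_i)+c\Big(\frac{X_j}m-\pi_j\Big).
\]
Its conditional mean given $j$ therefore lies between $d(\pi_j,X_j/m)-m^{-2}$ and $d(\pi_j,X_j/m)$. On $\mathcal A_j$, the index $j$ has posterior mass at least $1-\sqrt\zeta$. Since $|\Delta_m|\le1$, for large $m$ we get
\begin{equation}\label{eq:gap}
\big|Q_\lambda[\Delta_m]-d(\pi_j,q)\big|\le3\sqrt\zeta\qquad\text{on }\mathcal A_j .
\end{equation}

\emph{Proof of (a).} The first inequality follows from \eqref{eq:gap}, and the second from the definition of $G_\lambda$. For any index $j$, the function $\Delta_m(j,\cdot)$ is affine in $f$, and its squared coefficients sum to at most $m^{-1}+m^{-3}\le2/m$. On $\mathcal A$ we have $X_j\le qm$, so its conditional mean under $\mu_0$ is at most $d(p_0,q)$. Hoeffding's lemma gives
\[
\log Q_\lambda\big[e^{\tau m\Delta_m}\,\big|\,j\big]\le\tau m\,d(p_0,q)+\tau^2m/4 .
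\]
This holds for every $j$, which proves the third inequality.

\emph{Three tail estimates.} The ratio $B_0(x+1)/B_0(x)=\frac{m-x}{x+1}\cdot\frac{p_0}{1-p_0}$ decreases in $x$. It is at least $e^{-\kappa}$ for $x<k$, and at $x=k$ it tends to $e^{-\kappa}$. Fix $\kappa'\in(\kappa_1,\kappa)$. For large $m$ and all $i\ge0$,
\[
B_0(k-i)\le B_0(k)e^{\kappa i},\qquad B_0(k+i)\le B_0(k)e^{-\kappa'i}.
\]
By \eqref{eq:lr}, $\PP_1(X_j=x)\le B_0(x)(1+e^{\kappa_1(x-k)})$. We sum geometric series with ratios $e^{\kappa_1-\kappa'}$, $e^{\kappa-\xi}$ and $e^{\kappa-2\kappa_1}$, all less than $1$ by \eqref{eq:conditions} and the choice of $\kappa'$. This gives a constant $A$, independent of $m$ and $\zeta$, such that
\begin{equation}\label{eq:tails}
\begin{gathered}
N\,\PP_1(X_j>k)\le A\zeta,\qquad N\,\E_1\big[e^{\xi(X_j-k)}\mathbf 1_{X_j\le k}\big]\le A\zeta,\\
N\,\E_0\big[e^{2\kappa_1(X_j-k)}\mathbf 1_{X_j\le k}\big]\le A\zeta .
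\end{gathered}
\end{equation}
From now on, $\zeta<1$ is small enough that $A\zeta+A\sqrt\zeta\le1/2$.

\emph{Proof of (b).} Under $\PP_1$, the pairs $(\pi_j,X_j)$ are independent of each other and of the $x_i$. The event $\{\pi_j=p_1,\,X_j=k\}$ has probability $\omega B_1(k)=B_0(k)$. By the first two estimates in \eqref{eq:tails} and Markov's inequality, the condition on the other indices holds with probability at least $1-A\zeta-A\sqrt\zeta\ge1/2$. The $x_i$ are distinct with probability at least $1/2$. Hence
\[
\sum_j\PP_1(S\in\mathcal A_j,\ \pi_j=p_1)\ge NB_0(k)/4\ge\zeta/4 .
\]
These events are disjoint, and \eqref{eq:gap} gives (b).

\emph{Proof of (c).} By \eqref{eq:lr}, the likelihood ratio of $S$ under $\PP_1$ with respect to $\PP_0$ is
\[
\Lambda=\prod_j\big(1-\omega+e^{\kappa_1(X_j-k)}\big).
\]
Let $Y_j=e^{\kappa_1(X_j-k)}\mathbf 1_{X_j\le k}$. Then $\Lambda\mathbf 1_{\mathcal A}\le\prod_j(1-\omega+Y_j)$. Also $\E_0Y_j\le\omega$ by \eqref{eq:lr}, so that
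\[
\E_0(1-\omega+Y_j)^2\le(1-\omega)^2+2\omega(1-\omega)+\E_0Y_j^2\le1+\E_0Y_j^2 .
\]
By independence and the last estimate in \eqref{eq:tails}, $\E_0[\Lambda^2\mathbf 1_{\mathcal A}]\le e^{A\zeta}\le2$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:ratio}}

\paragraph{Upper bounds.}
A $(t,\rho)$-calibrated schedule is also $(t,\rho')$-calibrated for every $\rho'\ge\rho$. In Proposition~\ref{prop:schedules}, let $s\to0$ in case (A), or $p\to0$ in case (B). Then $t\to0$, and the ratio converges. Fix any $\rho$ above its limit. For each $\tau>0$, there is thus a $(t,\rho)$-calibrated schedule with $\rho t\le\tau$. We have $2\varepsilon_\nu\le\tau$ for all $m$ beyond a threshold that does not depend on the problem. Since $G_\lambda$ is nondecreasing, \eqref{eq:sandwich} shows that $C=\hat G$ satisfies \eqref{eq:achievable}.

Case (A) therefore gives, whenever $\theta_0=\lambda^2e^{3\lambda/2}/48$ is less than $2$,
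\[
\rho^*(\lambda)\le\frac{1+\theta_0}{1-\theta_0/2}.
\]
This is $1+\lambda^2/32+O(\lambda^3)$ as $\lambda\to0$, and less than $1.147$ at $\lambda=1$. Case (B) gives, for all $\lambda>0$ and $u>0$,
\[
\rho^*(\lambda)\le\frac1u\Big(\lambda+u+\frac{e^u-1-u}{1-e^{-\lambda}}\Big)<\infty .
\]
With $u=\log(\lambda/\log\lambda)$, this is $(1+o(1))\lambda/\log\lambda$ as $\lambda\to\infty$.

\paragraph{Lower bounds.}
Let $\rho$ be achievable. Take the instance of Lemma~\ref{lem:hard} with $v\in(0,1)$ and $c\le v$. Fix $\tau>0$ and $\delta<\zeta^2/128$, take $m$ large, and let $C$ satisfy \eqref{eq:achievable}. Set
\[
\mathcal B=\mathcal A\cap\big\{C\ge d(p_1,q)-3\sqrt\zeta\big\}.
\]
The guarantee \eqref{eq:achievable} holds for each realisation of $\mu_1$, so (b) gives $\PP_1(S\in\mathcal B)\ge\zeta/4-\delta\ge\zeta/8$. By (c), $\PP_0(S\in\mathcal B)\ge\zeta^2/128>\delta$. Some sample in $\mathcal B$ therefore satisfies the inequalities in \eqref{eq:achievable} under $\mu_0$. For this sample, (a) yields
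\[
d(p_1,q)-3\sqrt\zeta\le C\le\rho\big(d(p_0,q)+\tau/4\big)+\tau .
\]
Let $\tau$ and $\zeta$ tend to $0$, and then let $p_1\uparrow q$. We get $d(q,q)\le\rho\,d(p_0,q)$, that is,
\[
\frac1\rho\le1-\Big(1-\frac{p_0}q\Big)\frac{v-c}{v-\hat v}.
\]
Next let $q\to0$ with $\kappa$ fixed, so that $p_0/q\to e^{-\kappa}$, and then let $\kappa\uparrow\xi$. This proves that, for all $v\in(0,1)$ and $\xi\in(0,\lambda v-\alpha]$,
\begin{equation}\label{eq:lower}
\frac1{\rho^*(\lambda)}\le1-(1-e^{-\xi})\frac{v-c}{v-\hat v}=\frac{e^{-\xi}(v-c)+c-\hat v}{v-\hat v},\qquad c=\frac{\alpha+\xi}\lambda .
\end{equation}

Take $v=1/2$. Then $v-\hat v=\frac12\tanh(\lambda/2)$, and $\lambda v-\alpha$ equals $L:=\log\cosh(\lambda/2)$. With $\xi=L/2$, \eqref{eq:lower} becomes
\[
\frac1{\rho^*(\lambda)}\le1-\frac{L\,(1-e^{-L/2})}{\lambda\tanh(\lambda/2)} .
\]
The subtracted term is positive for all $\lambda>0$. It is equivalent to $\lambda^2/64$ as $\lambda\to0$, and exceeds $0.015$ at $\lambda=1$.

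For large $\lambda$, take $v=1-1/\log\lambda$ and $\xi=\log\lambda$. Then $\alpha\le\log\log\lambda$ and $v-\hat v\to1$, and $\xi$ is admissible. The last expression in \eqref{eq:lower} is at most
\[
\frac{1+\log\lambda+\log\log\lambda}{\lambda\,(v-\hat v)}=(1+o(1))\frac{\log\lambda}\lambda .\tag*{\qed}
\]

\subsubsection{Proof of Proposition~\ref{prop:own}}

Use Lemma~\ref{lem:hard} with $v=0$ and $c=1$, so that $\xi=\lambda$ and $d(\pi,x)=x-\pi$. Suppose that a finite $\rho$ is achievable in the modified sense. Choose $\delta$ with $\delta+\sqrt{2\delta}<\zeta/4$, and let $C$ be the corresponding statistic for a large $m$. Set
\[
\mathcal B=\mathcal A\cap\big\{C<q-p_0-3\sqrt\zeta\big\}.
\]
By (a), $C$ is less than the gap on $\mathcal B$ under $\mu_0$, so $\PP_0(S\in\mathcal B)\le\delta$. By (c), $\PP_1(S\in\mathcal B)\le\sqrt{2\delta}$. With positive $\PP_1$-probability, the event in (b) therefore occurs, $S\notin\mathcal B$, and the guarantee on $C$ holds under $\mu_1$. For such an outcome,
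\[
q-p_0-3\sqrt\zeta\le C\le\rho\big(q-p_1+3\sqrt\zeta\big)+\tau .
\]
Letting $\tau$ and $\zeta$ tend to $0$, and then $p_1\uparrow q$, gives $q\le p_0$. This is a contradiction. \qed

\end{document}
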